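# The Typical Number of Metastable States in High Order Spin Glasses on Random Patterns of Large Fixed Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ Ising spins with $p$-spin interactions, $p\ge3$, on a uniformly random regular interaction pattern of connectivity $z$. The couplings are independent, identically distributed and symmetric, with a finite exponential moment. Let $\mathcal N$ be the number of metastable states. For every sufficiently large fixed $z$ we prove that $N^{-1}\ln\mathcal N$ converges in probability, and we determine the limit exactly from a system of cavity equations. Two randomly chosen metastable states have vanishing overlap. Nevertheless, for unbounded couplings such as Gaussian ones, the typical value of $\mathcal N$ is exponentially smaller than its mean. For couplings with a density we also compute the $1/z$ correction to the typical exponent. It is positive, and it depends on the coupling distribution only through its kurtosis.

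## 1. Introduction

An energy function on $\{\pm1\}^N$ becomes a landscape once configurations that differ in one spin are declared adjacent. A configuration is *metastable* if no single flip lowers its energy. The number $\mathcal N$ of such configurations is a basic measure of ruggedness. We study it for

$$\mathcal H(x)=-\sum_e J_ex_e,\qquad x_e=\prod_{v\in e}x_v, \tag{1}$$

where $e$ runs over a collection of $p$-element sets of sites, called the interaction pattern.

For infinite-range Gaussian couplings the mean of $\mathcal N$ grows like $e^{\alpha_0N}$ [2, 3, 4], with

$$\alpha_0=\ln2-c_p,\qquad c_p=\min_y\Big[\frac{y^2}{2(p-1)}-\ln\Phi(y)\Big]. \tag{2}$$

Here $\Phi$ is the standard normal distribution function. Proofs are due to Addario-Berry, Devroye, Lugosi and Oliveira [5] for $p=2$ and to McKenna and Wu [6] in general.

De Oliveira, Fontanari and Stadler [1] asked what changes when each spin has only $z$ neighbours. Extending a calculation of Tanaka and Edwards [2], they found a positive $1/z$ correction to the exponent of the mean. They argued that mean and typical exponents usually agree because metastable states have zero overlap. Their simulations led them to propose that generic short-range models are described by $N$, $p$ and $z$ alone.

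Little has been proved about the typical value of $\mathcal N$ at fixed connectivity. The chain is exactly solvable [7], and Newman and Stein [8] established exponential growth on lattices. For pair interactions on sparse graphs there are annealed, replica, cavity and numerical calculations [9, 10, 11, 12]. Dandi, Gamarnik and Zdeborová [13] treat pair interactions as the degree tends to infinity, and allow a small fraction of unstable spins. Minzer, Sah and Sawhney [14] obtain exactly stable configurations on dense random graphs.

Two obstacles arise at fixed $z$. The mean of $\mathcal N$ can be dominated by rare samples. Moreover, changing one coupling may destabilize all the states being counted, so standard concentration inequalities do not apply to $\ln\mathcal N$.

In this paper we determine the typical exponent for uniformly random regular patterns, for every $p\ge3$ and every sufficiently large fixed $z$. Every spin is required to be stable. To our knowledge even the existence of this exponent was open. The result confirms the proposal of [1] for such patterns, once the coupling distribution is fixed. It also shows that zero overlap does not make the mean typical: one may average over the signs of the couplings, but in general not over their magnitudes.

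Several tools come from elsewhere. The counting method adapts the annealed entropy of processes on trees [15, 16, 17] to a random environment. Conditioning on deep neighbourhoods, and enclosing atypical regions in finite trees, are ideas used by Ding, Sly and Sun [18] for random satisfiability. In place of concentration we use an expansion argument based on Gallager's distance bound for sparse codes [19].

The paper is organized as follows. Section 2 states the results. Section 3 reduces the moments of $\mathcal N$ to variational problems on a tree, and sections 4 and 5 solve them. Section 6 passes from moments to typical samples. Section 7 derives the $1/z$ correction, and section 8 contains closing remarks.

## 2. Random $p$-Spin Patterns

Fix $p\ge3$ and $D$, and let $N\to\infty$ with $M=ND/p$ an integer. A pattern consists of $M$ sets of $p$ sites, which we call *couplings*. Every site lies in $D$ couplings, and no two couplings share more than one site. The connectivity is therefore $z=(p-1)D$. We choose the pattern uniformly at random.

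Put $J_e=X_e/\sqrt D$, where the $X_e$ are independent copies of a symmetric variable $X$. We assume that $\mathbb EX^2=1$ and that $\mathbb Ee^{t|X|}<\infty$ for some $t>0$.

Write $J_e=\sigma_ea_e$, with $a_e\ge0$ and independent fair signs $\sigma_e$, and set $\eta_e=\sigma_ex_e$. Flipping $x_v$ changes the energy by $2\lambda_v$, where

$$\lambda_v=\sum_{e\ni v}a_e\eta_e .$$

We call $\eta$ *admissible at $v$* if $\lambda_v\ge0$. Raising a sign from $-$ to $+$ preserves admissibility.

Let $\mathbb T$ be the infinite bipartite tree whose sites have degree $D$ and whose couplings have degree $p$. The *environment* gives each node an independent sequence of fair bits and a uniformly random numbering of its incidences. The bits of a coupling determine $a_e$ through the quantile function of $|X|/\sqrt D$. The other marks only break symmetry.

A quantity is *equivariant* if it is a measurable function of the environment that commutes with the automorphisms of $\mathbb T$. For equivariant $\varphi$ we often use the identity $\mathbb E\sum_{e\ni v}\varphi(v,e)=\frac Dp\,\mathbb E\sum_{v\in e}\varphi(v,e)$.

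The cavity equations, for unknowns in $[0,1]$, are

$$r_{e\to v}=\prod_{u\in e\setminus v}r_{u\to e},\qquad r_{v\to e}=\frac{Z^-_{ve}}{Z^+_{ve}},\qquad Z^\pm_{ve}=\sum_{\substack{\eta:\ \lambda_v\ge0\\ \eta_e=\pm}}\ \prod_{f\ne e:\ \eta_f=-}r_{f\to v}. \tag{3}$$

The sum runs over the $D$ signs at $v$. We put $r_e=\prod_{u\in e}r_{u\to e}$ and $Z_v=Z^+_{ve}+r_{e\to v}Z^-_{ve}$. The latter does not depend on $e$.

**Theorem 1.** *Let $p\ge3$ and let $X$ be as above. There is $D_0$, depending on $p$ and the law of $X$, such that the following hold for every $D\ge D_0$.*

*(a) Equations (3) have an almost surely unique equivariant solution.*

*(b) As $N\to\infty$, $N^{-1}\ln\mathcal N$ converges in probability to*

$$\alpha=\Big(1-\frac Dp\Big)\ln2+\mathbb E\ln Z_v-D\Big(1-\frac1p\Big)\mathbb E\ln(1+r_e). \tag{4}$$

*(c) The overlap $N^{-1}\sum_vx_vx'_v$ of two independent, uniformly chosen metastable states tends to zero in probability.*

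*(d) If $X$ is unbounded, then $\liminf N^{-1}\ln\mathbb E\mathcal N>\alpha$.*

For $X=\pm1$ the solution is constant. Let $k=\lfloor D/2\rfloor$ and $S_{n,k}(y)=\sum_{j\le k}\binom njy^j$. Then

$$\alpha=\Big(1-\frac Dp\Big)\ln2+\ln S_{D,k}(r^{p-1})-D\Big(1-\frac1p\Big)\ln(1+r^p),\qquad r=\frac{S_{D-1,k-1}(r^{p-1})}{S_{D-1,k}(r^{p-1})}.$$

Let $B$ be the minimizer in (2). Put $g=\Phi'/\Phi$ and $s=g(B)$, so that $B=(p-1)s$.

**Theorem 2.** *Suppose in addition that $X$ has a density, and let $\kappa=\mathbb EX^4$. As $z\to\infty$ at fixed $p\ge3$,*

$$\alpha=\alpha_0+\frac{\alpha_1}z+o(z^{-1}),\qquad \alpha_1=B^2\Big[\frac{p^2s^2}4+(\kappa-3)\,\frac{p(p+1)s^2-1}{24}\Big]>0. \tag{5}$$

**Table 1.** The coefficients in (5).

| $p$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $\alpha_0$ | 0.296 | 0.355 | 0.397 | 0.427 |
| $\alpha_1$, Gaussian | 0.19 | 0.34 | 0.50 | 0.65 |
| $\alpha_1$, uniform | 0.17 | 0.30 | 0.43 | 0.57 |

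In the notation $t_m=B/\sqrt2$ of [1], the Gaussian value is $\alpha_1=p^2t_m^4/(p-1)^2$. This is the first of the two terms obtained there for the mean. The second term, $(p-2)t_m^2/2$, does not occur for random patterns.

From now on $D$ is large. The constants $C$, and those implied by $O(\cdot)$ in estimates involving $D$, depend only on $p$ and the law of $X$ unless stated otherwise. "With high probability" refers to $N\to\infty$ at fixed $D$.

## 3. Counting on the Tree

We generate the pattern by a uniformly random bijection between $ND$ site slots and $Mp$ coupling slots. With probability bounded away from zero this gives a pattern in the sense of section 2, and conditionally it is uniform [20]. Statements that hold with high probability therefore transfer. Each node receives a sequence of bits, and the slots number its incidences.

Let $\mathcal A\subset\{\pm1\}^M$ be the set of sign vectors admissible at every site. We consider three counting problems:

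$$Y_1=|\mathcal A|,\qquad Y_2=|\mathcal A|^2,\qquad Y_3=\#\{(w,\eta,\eta')\in\{\pm1\}^N\times\mathcal A^2:\ \eta_e\eta'_e=w_e\text{ for all }e\}.$$

Averaging over the signs $\sigma$ alone, and writing $w=xx'$ for a pair of states, gives

$$\overline{\mathcal N}:=\mathbb E_\sigma\mathcal N=2^{N-M}Y_1,\qquad \mathbb E_\sigma\mathcal N^2=2^{N-M}Y_3. \tag{6}$$

Each problem places a symbol on every incidence $(v,e)$, namely $\eta_e$, $(\eta_e,\eta'_e)$ or $(w_v,\eta_e,\eta'_e)$. Each node allows certain tuples of symbols.

A *family* $\pi$ assigns equivariantly to the nodes of $\mathbb T$ probability laws $\pi_v,\pi_e$ on the allowed tuples, with a common marginal $\pi_{ve}$ on each incidence. Its Bethe entropy is

$$F(\pi)=\mathbb E\Big[H(\pi_v)+\frac DpH(\pi_e)-D\,H(\pi_{ve})\Big], \tag{7}$$

where $H$ is Shannon entropy. Let $F^*$ be the supremum of $F$ in the first problem.

The *$R$-colour* of an incidence consists of the two non-backtracking trees of depth $R$ on its two sides, with their numberings and the first $R$ bits of each node. Let $\mathcal E_R$ be the event that the empirical law of the $R$-colours is within $1/R$, in total variation, of their law on $\mathbb T$. This event holds with high probability.

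**Lemma 3.** *(a) Suppose that in one of the three problems $F(\pi)<\gamma$ for every family. Then there is $\gamma'<\gamma$ such that $\mathbb E[Y_i;\mathcal E_R]\le e^{\gamma'N}$ for all large $R$ and all $N\ge N(R)$.*

*The same holds with a restriction. Let $\psi$ depend on the symbol of an incidence and on finitely many nearby bits and numberings. One may count only configurations in which $\psi$ has average at least $\xi$, and assume the bound only for families with $\mathbb E\psi\ge\xi$.*

*(b) If $\gamma<F^*$, then $\mathbb E[Y_1;\mathcal E_R]\ge e^{\gamma N}$ for all large $R$ and all $N\ge N(R)$.*

*Proof.* Condition on the $R$-colour of every slot. By induction on the depth, every colour-preserving bijection reproduces the same colours. The conditional law of the bijection is therefore uniform among the colour-preserving ones.

Call the tuple of colours at a node its *type*. Given joint frequencies of types and tuples of symbols, let $F_R$ be (7) with the three entropies conditioned on the site type, the coupling type and the colour, respectively.

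The numbers of assignments to the site slots and to the coupling slots are products of multinomial coefficients. The probability that the bijection preserves symbols is the reciprocal of a third such product. The expected number of configurations with given frequencies is thus at most $N^{O(1)}e^{NF_R}$. There are polynomially many choices of frequencies.

(a) Pull a configuration and its environment back to $\mathbb T$ by a uniformly random covering map. This gives a point of the compact space of automorphism-invariant laws.

Consider the laws that are supported on the closure of the set of allowed configurations, satisfy $\mathbb E\psi\ge\xi$, and have $R$-colours within $1/R$ of the correct distribution. These form decreasing compact sets $\mathcal P_R$.

A law in $\bigcap_R\mathcal P_R$ has the correct environment. Admissibility is almost surely locally constant in the bits, because a tie $\lambda_v=0$ almost surely involves only atoms of $|X|$. The conditional laws of the symbols given the environment therefore form a family, and $F_R\to F<\gamma$ by martingale convergence.

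Each $F_R$ is continuous. Hence finitely many open sets cover $\bigcap_R\mathcal P_R$, and on each of them some $F_R$ stays below a common $\gamma''<\gamma$. For large $R$ they also cover $\mathcal P_R$. Each contributes at most $N^{O(1)}e^{\gamma''N}$ to the expectation.

(b) Take a family with $F>\gamma$ and a small $\xi>0$. For large $R$, its $F_R$ is within $\xi$ of $F$, and the site types that do not determine admissibility have probability below $\xi$. With high probability the frequencies of types are within $o(1)$ of their probabilities.

Assign symbols to the slots of both sides with the frequencies of this family, up to $o(1)$. The bijection preserves all but $o(N)$ symbols with the probability computed above, up to a factor $e^{o(N)}$. So in expectation at least $e^{NF_R-o(N)}$ sign vectors violate at most $2\xi N$ constraints.

Raising all signs at the violated sites maps these vectors into $\mathcal A$. The logarithm of the multiplicity of this map, divided by $N$, tends to zero with $\xi$. ∎

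Parts (a) and (b) together show that $F^*$ is attained.

Call $e$ *forced* if $\eta_e=-$ is inadmissible at some $v\in e$ even when all other signs are $+$. In every family, forced couplings have sign $+$.

**Lemma 4.** *Equations (3) have an equivariant solution.*

*Proof.* Let $\nu$ attain $F^*$. For a coupling $e$, glue the laws $\nu_v$, $v\in e$, conditionally independently given $\eta_e$. The resulting law $\hat\nu_e$ has entropy $\sum_{v\in e}H(\nu_v)-(p-1)H(\nu_e)$. For any other law on the same signs, the corresponding expression is an upper bound on its entropy.

Hence $\hat\nu_e$ almost surely maximizes entropy among admissible laws with the same single-coupling marginals away from $e$. Otherwise we could substitute the maximizer at an equivariant set of mutually distant couplings of positive density, selected using the bits. This would increase $F$.

It follows that under $\hat\nu_e$, given the other signs, $\eta_e$ is uniform on its admissible values. The support of each $\nu_v$ is therefore closed under raising signs, and it contains the all-plus vector. By the same uniformity it contains every vector with a single minus at an unforced coupling.

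The marginals of the unforced couplings are thus interior to their feasible polytope. The entropy maximizer is then an exponential family: on admissible vectors, $\hat\nu_e$ has one positive factor $r_{f\to v}$ for each unforced $f\ne e$ with $\eta_f=-$. The factor $r_{f\to v}$ is the ratio of the $\nu_v$-probabilities of the single-minus and all-plus vectors, so it does not depend on $e$.

Summing out the sites of $e$ other than $v$ gives (3) for unforced $e$. Monotonicity gives $r_{v\to e}\le1$. For forced $e$, define the messages by (3). This affects no other equation, since either $r_{e\to v}=0$ or $\eta_e=-$ is inadmissible at $v$. ∎

Fix any equivariant solution of (3). It defines a family

$$\nu_v(\eta)=\frac{\mathbf 1\{\lambda_v\ge0\}}{Z_v}\prod_{e:\,\eta_e=-}r_{e\to v},\qquad \nu_e(-)=\frac{r_e}{1+r_e}.$$

For unforced $e$ we have $r_{v\to e}\ge2^{-D}$. Since $\prod_{v\in e}r_{e\to v}=r_e^{p-1}$, every family $\pi$ of the first problem satisfies

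$$-\mathbb E\Big[\sum\pi_v\ln\nu_v-D\Big(1-\frac1p\Big)\sum\pi_e\ln\nu_e\Big]=\mathbb E\ln Z_v-D\Big(1-\frac1p\Big)\mathbb E\ln(1+r_e)=F(\nu). \tag{8}$$

## 4. Estimates at a Single Site

Write $\mathsf K(\cdot\|\cdot)$ for relative entropy. Let $I(m)\ge m^2/2$ be the relative entropy of a sign of mean $m$ with respect to a fair sign. For a law $\pi$ on the signs, or pairs of signs, at a site, put $\mathsf T(\pi)=\mathsf K(\pi\|\prod_e\pi_e)$. Vectors are indexed by $e\ni v$, and $|\cdot|$ is the Euclidean norm. Let $P_\beta$ and $E_\beta$ refer to independent signs with means $\beta_e$.

Set $\varepsilon=D^{-0.49}$. A site is *regular* if $\max_{e\ni v}a_e\le\varepsilon$ and $\big||a|^2-1\big|\le\varepsilon$. By truncation and Bernstein's inequality, a site is irregular with probability at most $\exp(-D^{0.005})$. A site is *good* if it and all sites sharing a coupling with it are regular. Otherwise it is *bad*.

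We use two standard facts.

* **Berry–Esseen.** Consider a sum of independent terms of size at most $\varepsilon$, with variance $V$. Its distribution function is within $C\varepsilon/\sqrt V$ of the Gaussian one. In particular, an interval of length $2\varepsilon$ has probability at most $C\varepsilon/\sqrt V$.
* **Parseval.** If $E_\beta f^2\le C$ and all $|\beta_e|\le\frac12$, then the degree-$j$ part of the polynomial $\delta\mapsto E_{\beta+\delta}f$ is a symmetric $j$-linear form of norm at most $C2^j/\sqrt{j!}$.

We have $\nu_v=P_\beta(\,\cdot\mid\lambda_v\ge0)$ with $\beta_e=(1-r_{e\to v})/(1+r_{e\to v})\ge0$. Hence $P_\beta(\lambda_v\ge0)\ge\frac12$. Let $b_e$ be the mean of $\nu_e$, and put $\lambda^e=\lambda_v-a_e\eta_e$.

At a regular site,

$$1-r_{v\to e}\le2P_\beta(|\lambda^e|\le\varepsilon)\le C\varepsilon .$$

If $\lambda^e$ has variance at least $\frac12$, this is Berry–Esseen. Otherwise $\sum_{f\ne e}a_f^2\beta_f^2\ge\frac13$, so $\lambda^e$ has mean at least $1/(3\varepsilon)$ and Chebyshev's inequality applies. Consequently

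$$0\le\beta_e\le b_e\le C\varepsilon\qquad\text{at a good site.} \tag{9}$$

The first estimate will be used for pairs of states with small overlap.

**Lemma 5.** *For each $\theta>0$ there is $C_\theta$ such that the following holds for large $D$. Let $v$ be good, and let $\pi$ be a law on pairs $(\eta,\eta')$ of vectors admissible at $v$. Suppose that $\pi_e$ has means $b_e+\delta_e$, $b_e+\delta'_e$ and covariance $\chi_e$. Then*

$$\sum_e\mathsf K(\pi_e\|\nu_e^{\otimes2})-\mathsf K(\pi\|\nu_v^{\otimes2})\le\theta\big(|\delta|^2+|\delta'|^2\big)+C_\theta\,\varepsilon^2|\chi|^2 .$$

*Proof.* Let $\rho=\nu_v/\prod_e\nu_e$. Explicitly,

$$\rho(\eta)=\frac{\mathbf 1\{\lambda_v\ge0\}}{P_\beta(\lambda_v\ge0)}\prod_e\big(1-\gamma_e(\eta_e-b_e)\big),\qquad\gamma_e=\frac{b_e-\beta_e}{1-b_e^2}. \tag{10}$$

Here $0\le\gamma_e\le C\varepsilon$, and $|\gamma|\le C$ by Bessel's inequality under $P_\beta$. By Jensen's inequality the left side of the lemma is at most $\ln W$, where $W$ is the mean of $\rho(\eta)\rho(\eta')$ under $\prod_e\pi_e$.

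Put $\Delta^2=|\delta|^2+|\delta'|^2$. Dropping the indicator in (10) gives $W\le e^{C+C\Delta}$. This proves the lemma when $\Delta$ exceeds a constant depending on $\theta$. So assume that $\Delta$ is bounded, and let constants depend on $\theta$. Then $\rho$ has bounded second moment under $P_b$, $P_{b+\delta}$ and $P_{b+\delta'}$.

*One copy.* Let $\bar\rho(\delta)=E_{b+\delta}\,\rho$. We have $\bar\rho(0)=1$. The linear terms vanish because $\nu_v$ has marginals $\nu_e$. Parseval therefore gives $|\bar\rho(\delta)-1|\le C|\delta|^2$ and $|\nabla\bar\rho(\delta)|\le C|\delta|$.

The product in (10) tilts $P_{b+\delta}$ into a product law with means $\beta_e+\delta_e+O(\varepsilon|\delta_e|)$. By Berry–Esseen,

$$\ln\bar\rho(\delta)=\sum_e\ln(1-\gamma_e\delta_e)+\ln\Phi\big(a\cdot(\beta+\delta)\big)-\ln P_\beta(\lambda_v\ge0)+O(\varepsilon).$$

Up to the error term this is concave in $\delta$. For $0<t<1$ it follows that

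$$\ln\bar\rho(\delta)\le t^{-1}\big(\ln\bar\rho(t\delta)+C\varepsilon\big)\le C(t+\varepsilon/t).$$

Thus $\bar\rho\le1+C\sqrt\varepsilon$. This implies

$$\bar\rho(\delta)\le1+C\varepsilon^{1/6}|\delta|^2. \tag{11}$$

For $|\delta|\ge\varepsilon^{1/6}$ this is immediate. On the sphere $|\delta|=\varepsilon^{1/6}$ the terms of degree at least three are $O(\sqrt\varepsilon)$, so the quadratic part is at most $C\sqrt\varepsilon$ there. Homogeneity then gives (11) inside the sphere.

*Two copies.* Let $\hat\rho(S)$ and $\hat\rho'(S)$ be the coefficients of $\rho$ in the orthonormal product bases of $P_{b+\delta}$ and $P_{b+\delta'}$. Let $\tau_e$ be the correlation coefficient of $\pi_e$, taken to be zero if a marginal is degenerate. Then

$$W=\sum_S\hat\rho(S)\hat\rho'(S)\prod_{e\in S}\tau_e,\qquad|\tau|^2\le C(|\chi|^2+\Delta^2).$$

We claim that for every $e$,

$$\sum_{S\ni e}\frac{\hat\rho(S)^2}{|S|}\le C\varepsilon^2, \tag{12}$$

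and likewise for $\hat\rho'$. The left side is at most $\int_0^1E[\partial_e\rho(\eta)\,\partial_e\rho(\eta^t)]\,dt$. Here $\partial_e$ is half the difference in coordinate $e$, $\eta\sim P_{b+\delta}$, and $\eta^t$ resamples each coordinate with probability $1-t$. By (10),

$$|\partial_e\rho|\le C\big(\varepsilon+\mathbf 1\{|\lambda^e|\le\varepsilon\}\big)\prod_{f\ne e}\big(1-\gamma_f(\eta_f-b_f)\big).$$

The two products together have bounded mean. They tilt the law of $(\eta,\eta^t)$ into another product law, changing the probabilities in each coordinate by factors $1+O(\varepsilon)$.

All but boundedly many $f$ satisfy $|b_f+\delta_f|\le\frac12$. For these, $\eta_f$ has variance at least $1/C$, and $\eta^t_f$ has conditional variance at least $(1-t)/C$ given $\eta_f$. Apply Berry–Esseen to $\eta^t$ given $\eta$, and then to $\eta$. The integrand is at most $C\varepsilon^2/\sqrt{1-t}$, which proves (12).

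The singletons contribute at most $C|\delta|\,\varepsilon\,|\tau|$ to $W$, by the gradient bound and (12). For $|S|\ge2$ we have $\prod_{e\in S}|\tau_e|\le|S|^{-1}\sum_{e\in S}\tau_e^2$. Hence

$$W\le\bar\rho(\delta)\bar\rho(\delta')+C\varepsilon|\delta||\tau|+C\varepsilon^2|\tau|^2 .$$

Together with (11) this proves the lemma. ∎

The second estimate is cruder but holds at every overlap.

**Lemma 6.** *Let $v$ be regular and let $\pi$ be a law on pairs of vectors admissible at $v$. Let $Q_e$ be the law of two fair signs with correlation $q_e\in[-1,1]$. Put $q=\sum_ea_e^2q_e/|a|^2$ and $q_+=\max(q,0)$. Then*

$$\mathsf T(\pi)+\frac1p\sum_e\mathsf K(\pi_e\|Q_e)\ge\frac{2c_p}{1+q_+}-C\varepsilon^{1/4}.$$

*Proof.* Taking $y=3/4$ in (2) shows that

$$c_p\le c_3\le\tfrac9{64}-\ln\Phi(\tfrac34)<0.398. \tag{13}$$

We may therefore assume $\sum_e\mathsf K(\pi_e\|Q_e)\le p$. Let $\lambda,\lambda'$ be the two stabilities and put $t=s/(1+q_+)$. The variational formula for relative entropy gives

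$$\frac1p\sum_e\mathsf K(\pi_e\|Q_e)\ge t\,E_\pi(\lambda+\lambda')-pt^2(1+q)-C\varepsilon,\qquad \mathsf T(\pi)\ge-t\,E_\pi(\lambda+\lambda')-\ln G,$$

where $G$ is the mean of $\mathbf 1\{\lambda,\lambda'\ge0\}e^{-t(\lambda+\lambda')}$ under $\prod_e\pi_e$.

By Pinsker's inequality, under this product law $\lambda$ and $\lambda'$ have variances $1+O(\varepsilon)$ and covariance $q+O(\varepsilon)$. Smooth the indicator on the scale $\varepsilon^{1/4}$ and apply Lindeberg replacement. Up to $O(\varepsilon^{1/4})$ we may then compute $G$ for a Gaussian pair with unit variances and correlation $q$. Completing the square gives

$$G\le e^{-t^2(1+q)}\sup_{y,y'}e^{-t(y+y')}\Phi_q(y,y')+C\varepsilon^{1/4},$$

where $\Phi_q$ is the bivariate normal distribution function.

We have $\Phi_q(y,y')\le(\Phi(y)\Phi(y'))^{1/(1+q_+)}$. For $q\ge0$ this is Gaussian hypercontractivity, and for $q<0$ it is Slepian's inequality. Also $e^{-sy}\Phi(y)$ is largest at $y=B$, where it equals $e^{-c_p-(p-1)s^2/2}$. Up to $C\varepsilon^{1/4}$, the left side of the lemma is thus at least

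$$-(p-1)t^2(1+q)+\frac{2c_p+(p-1)s^2}{1+q_+}\ge\frac{2c_p}{1+q_+}.\qquad∎$$

For a family of the first problem with means $b_e$, equation (7) can be rewritten as

$$\frac Dp\ln2-F=\mathbb E\Big[\mathsf T(\nu_v)+\frac1p\sum_{e\ni v}I(b_e)\Big]. \tag{14}$$

**Lemma 7.** $\ c^*:=\frac Dp\ln2-F^*\le c_p+C\sqrt\varepsilon$.

*Proof.* At a regular site take $\tilde\nu_v=P_{Ba}(\,\cdot\mid\lambda_v\ge0)$. For $|\delta|\le\frac12$, Berry–Esseen gives

$$P_{Ba+\delta}(\lambda_v\ge0)=\Phi(B+a\cdot\delta)+O(\varepsilon).$$

The nonlinear part of the left side is $O(|\delta|^2)$ by Parseval. Taking $|\delta|=\sqrt\varepsilon$ shows that its gradient at zero is within $C\sqrt\varepsilon$ of $\Phi'(B)a$.

The mean vector $\tilde b_v$ of $\tilde\nu_v$ therefore satisfies $|\tilde b_v-ps\,a|\le C\sqrt\varepsilon$, and its entries lie in $[0,C\varepsilon]$. Subtracting the relative entropies of the marginals from $\mathsf K(\tilde\nu_v\|P_{Ba})$ gives

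$$\mathsf T(\tilde\nu_v)=-\ln\Phi(B)-s^2/2+O(\sqrt\varepsilon).$$

At an irregular site take the all-plus vector.

To make the marginals agree, raise minus signs independently until the mean at $e$ equals $\max_{v\in e}\tilde b_{v,e}$. This preserves admissibility. By data processing it does not increase $\mathsf T$. The second term of (14) is then $ps^2/2+O(\sqrt\varepsilon)$, since irregular sites contribute negligibly. The total is $c_p+O(\sqrt\varepsilon)$. ∎

## 5. Pairs of Metastable States

We now show that independent pairs maximize the Bethe entropy. For a family $\pi$ of the third problem, let $m_v$ be the mean of $w_v$ under $\pi_v$, and put

$$\mu=\mathbb Em_v^2,\qquad q_{ve}=\prod_{u\in e\setminus v}m_u,\qquad \Psi=F(\pi)-2F(\nu)-\Big(1-\frac Dp\Big)\ln2 .$$

**Proposition 8.** *We have $F(\nu)=F^*$, and $\Psi\le0$ for every $\pi$. If $\Psi=0$, then almost surely $m_v=0$ and $(\eta_e,\eta'_e)$ has law $\nu_e^{\otimes2}$.*

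Two preparations are needed. The first is that for distinct sites $u,u'$ of one coupling,

$$\mathbb E\,m_u^2m_{u'}^2\le\mu^2+CD^{-1/2}\mu. \tag{15}$$

This is the usual correlation bound for functions of independent labels on a tree (compare [21]), and we recall the argument. Let $\Pi$ be the walk that moves from a site to a random incident coupling and then to a random site of that coupling. It is positive semidefinite. Its norm on $\ell^2$ of the sites is

$$\varrho=\frac{(\sqrt{D-1}+\sqrt{p-1})^2}{pD}=\frac1p+O(D^{-1/2}).$$

If $\varphi$ is centred, equivariant and of finite range, then $\mathbb E[\varphi\,\Pi^n\varphi]\le C_\varphi\varrho^n$. Jensen's inequality for the spectral measure gives $\mathbb E[\varphi\,\Pi\varphi]\le\varrho\,\mathbb E\varphi^2$. By approximation this holds for $\varphi=m^2-\mu$. The walk stays in place with probability $1/p$, so (15) follows.

The second preparation concerns bad sites. Put $\Lambda=\log_2(pD)+3$. Call a path in $\mathbb T$ between sites *heavy* if at least a fraction $1/\Lambda$ of its sites are bad. Let $\mathcal Z$ be the set of sites on heavy paths. It contains the bad sites and all their neighbours.

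**Lemma 9.** *Almost surely all connected components of $\mathcal Z$ are finite.*

*Proof.* Suppose that a path of $n$ sites starting at $v$ lies in $\mathcal Z$. Cover its sites by a minimal collection of heavy paths, ordered along it. Keeping every fourth one, with the best offset, leaves disjoint heavy paths that cover at least $n/4$ of its sites.

Their union with the original path is a subtree of maximal degree at most four. It has some number $n'\ge n$ of sites, of which at least $n'/(5\Lambda)$ are bad. Badness depends only on magnitudes within distance three. We can therefore select $n'/(C\Lambda)$ of these sites whose badness events are independent.

There are at most $(eD)^{2n'}$ such subtrees through $v$, and at most $2^{n'}$ selections in each. The probability is thus at most

$$\sum_{n'\ge n}(2e^2D^2)^{n'}\big(pD\,e^{-D^{0.005}}\big)^{n'/(C\Lambda)}.$$

Since $\Lambda=O(\ln D)$, this tends to zero as $n\to\infty$. ∎

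*Proof of Proposition 8.* **Small overlap.** Suppose first that $\mu\le\varepsilon^{1/5}$.

Let $\pi_v^w$ and $\pi_{ve}^w$ be the laws of the signs given $w_v=w$, and let $E_w$ average over $w_v$. Let $\pi_e^0$ be the law under which $(\eta_e,\eta'_e)\sim\nu_e^{\otimes2}$ and $(w_u)_{u\in e}$ is uniform subject to $w_e=\eta_e\eta'_e$. Define

$$k_v=E_w\mathsf K(\pi_v^w\|\nu_v^{\otimes2}),\qquad k_{ve}=E_w\mathsf K(\pi_{ve}^w\|\nu_e^{\otimes2}),$$

$$d_v=\sum_{e\ni v}k_{ve}-k_v,\qquad \ell_e=\mathsf K(\pi_e\|\pi_e^0)-\sum_{u\in e}I(m_u).$$

All of these are bounded at fixed $D$. Write each entropy in (7) as a cross entropy minus a relative entropy, and apply (8) to both copies. This gives

$$-\Psi=\mathbb E\big[I(m_v)-d_v\big]+\frac Dp\,\mathbb E\,\ell_e. \tag{16}$$

*Bounds at a coupling.* For distinct $u,v\in e$,

$$\ell_e\ge k_{ve}-I(m_u). \tag{17}$$

Indeed, given $(w_v,\eta_e,\eta'_e)$, the $p-2$ spins other than $w_u,w_v$ are independent and fair under $\pi_e^0$. The chain rule and convexity give (17).

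Let $\pi_e^m$ be proportional to $\pi_e^0\prod_{u\in e}(1+m_uw_u)$, and put $k_e=\mathsf K(\pi_e\|\pi_e^m)$. Then $\ell_e=k_e-\ln(1+b_e^2\prod_{u\in e}m_u)$. If $e$ contains a good site, (9) gives

$$\ell_e\ge k_e-C\varepsilon^2\prod_{u\in e}|m_u|. \tag{18}$$

*Bounds at a site.* Data processing gives $k_v\ge k_{ve_0}$ for each $e_0\ni v$. Hence

$$d_v\le\sum_{e\ne e_0}k_{ve}, \tag{19}$$

$$d_v\le\Big(1-\frac1D\Big)\sum_ek_{ve}. \tag{20}$$

Put $\theta=1/(4p)$. At a good site we also have

$$d_v\le\theta\sum_ek_e+C\varepsilon^2\sum_eq_{ve}^2. \tag{21}$$

To see this, note that under $\pi_e^m$, given $w_v=w$, the pair of signs has law proportional to $\nu_e^{\otimes2}\,(1+wq_{ve}\eta_e\eta'_e)$. Its means are $b_e+O(\varepsilon|q_{ve}|)$ and its covariance is $O(|q_{ve}|)$. By the chain rule and Pinsker's inequality, the parameters of $\pi_{ve}^w$ satisfy

$$E_w(\delta_e^2+\delta_e'^2)\le C(k_e+\varepsilon^2q_{ve}^2),\qquad E_w\chi_e^2\le C(k_e+q_{ve}^2).$$

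Lemma 5, applied to $\pi_v^w$ with a small enough parameter, gives (21).

*Combining the bounds.* Root each component of $\mathcal Z$ at its site with the smallest bit sequence. In a coupling that meets the component, call the site nearest to the root the *parent* and the other sites the *children*. Put $y=1$ at the root. For a child $u$ of $v$, put

$$y_u=\min(1,2y_v)\ \text{ if $v$ is good},\qquad y_u=\frac{y_v}{pD}\ \text{ if $v$ is bad}.$$

If $y_u<1$, then $u$ and its children lie in $\mathcal Z$. Indeed, suppose that $j$ bad and $n$ good sites precede $u$ on the path from its last ancestor with $y=1$. Then $2^n(pD)^{-j}<1$, so $n+j+2\le j\Lambda$. The path remains heavy when extended through $u$ to a child. It is therefore consistent to put $y=1$ outside $\mathcal Z$.

Let $e_0$ be the coupling leading from $v$ toward its root. At a root or outside $\mathcal Z$, choose $e_0$ arbitrarily. We bound $d_v$ by a convex combination:

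* at a good site, (21) with weight $y_v$ and (19) with weight $1-y_v$;
* at a bad site, (20) with weight $\theta y_v$ and (19) with weight $1-\theta y_v$.

Now add the coefficients of $k_e$ and of all $k_{ue}$ that a coupling $e$ receives from its sites. If $e$ misses $\mathcal Z$, the sum is $p\theta$. Otherwise each child $u$ contributes at most $\theta y_u$. With $v$ the parent, the sum is at most

$$1-(1-\theta)y_v+2(p-1)\theta y_v\quad(v\text{ good}),\qquad 1-\frac{\theta y_v}D+\frac{(p-1)\theta y_v}{pD}\quad(v\text{ bad}).$$

In every case it is strictly less than one.

If $e\not\subset\mathcal Z$, then all its sites are good and only $k_e$ occurs. We use (18).

If $e\subset\mathcal Z$, we bound $\ell_e$ by the convex combination of (17) and (18) with exactly these coefficients, and give the remaining weight to (17) for the parent. In (17) for the parent we take $u$ to be the child with the smallest $I(m_u)$. In (17) for a child we take $u$ to be another child. There are at least two children, and their coefficients total at most $\frac14$. The loss from (17) is therefore at most $(\frac12+\frac14)\sum_{\text{children}}I(m_u)$. Each site is a child in at most one such coupling.

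Substituting in (16) gives

$$-\Psi\ge\tfrac14\mathbb EI(m_v)-CD\varepsilon^2\,\mathbb E\big[q_{ve}^2+|m_vq_{ve}|\big]+\mathbb E\,\Omega_e,$$

where $\Omega_e$ is a strictly positive multiple of $k_e$ or of some $k_{ve}$. By (15) and Cauchy–Schwarz, the subtracted term is at most

$$CD^{0.02}\,\mu\,(\mu+D^{-1/2})^{1/2}\le\mu/16 .$$

Hence $-\Psi\ge\mu/16+\mathbb E\Omega_e$. This proves the inequality and its equality case for $\mu\le\varepsilon^{1/5}$.

**The second problem.** Any family of the second problem extends to the third with $m\equiv0$, by making the spins uniform subject to the constraints at each node. This adds $(1-D/p)\ln2$ to $F$. Thus

$$F\le2F(\nu)\quad\text{in the second problem.} \tag{22}$$

Applied to product families, this gives $F(\nu)=F^*$.

**Large overlap.** Let $\mu>\varepsilon^{1/5}$. Let $P_e$ be the law under which the $w_u$ are independent with means $m_u$, the sign $\eta_e$ is fair and independent of them, and $\eta'_e=\eta_ew_e$. Conditioning on $w_v$ in (7) gives

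$$\Psi=2c^*-\mathbb EI(m_v)-\mathbb E\Big[E_w\mathsf T(\pi_v^w)+\frac1p\sum_{e\ni v}\mathsf K(\pi_e\|P_e)\Big].$$

Under $P_e$, given $w_v=w$, the two signs are fair with correlation $wq_{ve}$. Let $\bar q_v=|\sum_ea_e^2q_{ve}|/|a|^2$ at regular sites, and $\bar q_v=0$ elsewhere. Each value of $w_v$ has probability at most $(1+|m_v|)/2$. The chain rule and Lemmas 6 and 7 therefore give

$$\Psi\le-\frac\mu2+c_p\,\mathbb E\,\frac{(1+|m_v|)\,\bar q_v}{1+\bar q_v}+C\varepsilon^{1/4}.$$

For $m,q\ge0$ we have $(1+m)q/(1+q)\le q+m^2/4$. Since $p\ge3$, we also have $|q_{ve}|\le\frac1{p-1}\sum_{u\in e\setminus v}m_u^2$. Hence

$$\mathbb E\bar q_v\le(1+C\varepsilon)\,\mathbb E\Big[m_u^2\sum_{e\ni u}a_e^2\Big]\le\mu+C\varepsilon .$$

By (13),

$$\Psi\le-\Big(\frac12-\frac54c_p\Big)\mu+C\varepsilon^{1/4}\le-\frac\mu{400}+C\varepsilon^{1/4}<0.\qquad∎$$

## 6. Typical Samples

We now prove Theorem 1.

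**Uniqueness.** By Proposition 8, every solution of (3) gives a maximizer of $F$. By the equality case, applied to product families, all maximizers have the same marginals $\nu_e$. These determine $\nu_v$ as the admissible law of maximal entropy. The laws $\nu_v$ determine $r_{e\to v}$ for unforced $e$, and then (3) determines all remaining messages. This proves (a).

**The size of $\mathcal A$.** Exchanging two slots, or changing one magnitude, changes $\ln|\mathcal A|$ by at most $pD\ln2$. Indeed, raising all signs at the affected sites maps each admissible set into the other. By Azuma's inequality, deviations of size $tN$ from the mean have probability at most $2e^{-c_Dt^2N}$.

Lemma 3, (22) and the Paley–Zygmund inequality show that, for every $\xi>0$ and large $N$,

$$\mathbb P\big(|\mathcal A|\ge\tfrac12e^{(F^*-\xi)N}\big)\ge\tfrac14e^{-3\xi N}.$$

Concentration, together with the upper bound from Lemma 3(a), gives $N^{-1}\ln|\mathcal A|\to F^*$ in probability. By (6), (8), Lemma 3 and Proposition 8, with high probability over the pattern and magnitudes,

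$$\overline{\mathcal N}=e^{\alpha N+o(N)},\qquad\mathbb E_\sigma\mathcal N^2\le e^{o(N)}\,\overline{\mathcal N}^2. \tag{23}$$

Markov's inequality now gives the upper bound in (b). For the lower bound, (23) shows only that $\mathcal N\ge\overline{\mathcal N}/2$ with probability at least $e^{-o(N)}$. We will enlarge this event by flipping a small number of signs.

**Even sets are large.** Call a set of couplings *even* if it covers every site an even number of times. We recall Gallager's estimate [19].

The $pk$ slots of an even set of size $k$ can be paired so that each pair lies at one site. Put $t=2pk/N$. For $t\le1$, the expected number of even sets of size $k$ is at most

$$\binom Mk\,t^{pk/2}\le(2eD\sqrt t)^k .$$

The sum over $0<t\le(4eD)^{-2}$ tends to zero. So with high probability every nonempty even set has at least $\delta M$ elements, where $\delta=1/(240D^3)$.

**Soft couplings.** Fix $\xi>0$ much smaller than $\delta$. Choose an equivariant $\tilde b_e\in[0,1]$, depending on finitely many bits and numberings, with $\mathbb E(\tilde b_e-b_e)^2\le\xi/2$. Call $e$ *soft* if $\tilde b_e\le\frac14$.

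By (9), the fraction of couplings that are not soft is, with high probability, at most $\mathbb P(v\text{ bad})+32\xi+o(1)<\delta/2$. Thus every nonempty even set contains at least $\delta M/2$ soft couplings.

Let $\mathcal B$ be a set of sign vectors, of probability $u$, that is invariant under all gauge transformations $\sigma_e\mapsto\sigma_ex_e$. The Fourier coefficients of its indicator vanish off the even sets. Writing $\sigma^e$ for $\sigma$ with $\sigma_e$ flipped, we get

$$\frac1M\sum_{e\text{ soft}}\mathbb P(\sigma\in\mathcal B,\ \sigma^e\notin\mathcal B)=\frac2M\sum_S\widehat{\mathbf 1_{\mathcal B}}(S)^2\,\#\{e\in S\text{ soft}\}\ge\delta\,u(1-u). \tag{24}$$

**Enlarging the event.** Call a pair of metastable states *$j$-atypical* if their sign vectors satisfy

$$\frac1M\sum_e(\eta_e-\tilde b_e)(\eta'_e-\tilde b_e)\ge\xi+\frac{8j}M .$$

For a family with $\Psi=0$, the summand has mean $\mathbb E(b_e-\tilde b_e)^2<\xi$. By Proposition 8 and the restricted form of Lemma 3(a), there is $\gamma>0$ such that, with high probability, the $\sigma$-average of the number of $0$-atypical pairs is at most $e^{-2\gamma N}\overline{\mathcal N}^2$. Fix a pattern and an environment with all the properties obtained so far.

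Let $\mathcal B_j$ consist of those $\sigma$ that have a set $\mathcal X$ of metastable states such that

* $|\mathcal X|\ge4^{-j}\,\overline{\mathcal N}/2$, and
* $\mathcal X^2$ contains at most $e^{-\gamma N}\overline{\mathcal N}^2$ pairs that are $j$-atypical.

These sets are gauge invariant and increase with $j$. Let $u_j$ be their probabilities. By (23), the Paley–Zygmund inequality and Markov's inequality, $u_0\ge e^{-o(N)}$.

Let $j=o(N)$ and $\sigma\in\mathcal B_j$. The $j$-atypical pairs form a vanishing fraction of $\mathcal X^2$. Averaging over all pairs gives

$$\frac1M\sum_e\big(\langle\eta_e\rangle_{\mathcal X}-\tilde b_e\big)^2\le2\xi ,$$

where $\langle\cdot\rangle_{\mathcal X}$ is the mean over $\mathcal X$. Hence all but $32\xi M$ soft couplings have $\langle\eta_e\rangle_{\mathcal X}\le\frac12$.

For such a coupling, at least a quarter of the states in $\mathcal X$ have $\eta_e=-$. Flipping $\sigma_e$ raises this sign, so all these states remain metastable. The flip changes the pair statistic by at most $8/M$. Therefore $\sigma^e\in\mathcal B_{j+1}$. With (24) this gives

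$$u_{j+1}-u_j\ge\delta\,u_j(1-u_j)-32\xi\,u_j .$$

As long as $1-u_j\ge64\xi/\delta$, the probability grows by a factor of at least $1+32\xi$ per step. It therefore exceeds $1-64\xi/\delta$ after $j=o(N)$ steps. On $\mathcal B_j$ we have $\mathcal N\ge e^{\alpha N-o(N)}$. Since $\xi$ is arbitrary, (b) follows.

**Overlap.** Apply the restricted form of Lemma 3(a) with $\psi=\pm w_v$. For each $\xi>0$ there is $\gamma>0$ such that, with high probability, at most $e^{-\gamma N}\overline{\mathcal N}^2$ pairs have overlap at least $\xi$ in absolute value. Together with (b) this proves (c).

**The mean is not typical.** Let $X$ be unbounded. Choose intervals of positive probability for $a_e$ of the form

$$I_0=[0,A_0],\qquad I_1=[A_1,A_2]\ \text{ with }A_1>DA_0,\qquad I_2=(A_2+DA_0,\infty).$$

Call a coupling $e$ with a tree-like neighbourhood a *switch* if

* $a_e\in I_0\cup I_2$;
* each $v\in e$ lies in another coupling $e_v$ with magnitude in $I_1$;
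* all remaining couplings that meet the $e_v$ have magnitudes in $I_0$.

Each $e_v$ is then forced by its other sites. If $a_e\in I_0$, the constraints at the sites of $e$ hold automatically. If $a_e\in I_2$, they hold exactly when $\eta_e=+$. So the choice of interval changes $|\mathcal A|$ by exactly a factor of two.

Take a maximal set of mutually distant couplings, chosen from the pattern alone. With high probability it contains $n\ge c_DN$ switches. Condition on the positions of these switches, on the pattern, and on all other magnitudes. Then $|\mathcal A|=K2^S$, where $K$ is fixed and $S$ is binomial with parameters $n$ and $\vartheta\in(0,1)$.

Typically $|\mathcal A|=K2^{\vartheta n}e^{o(N)}$, while its conditional mean is $K(1+\vartheta)^n$. Since $1+\vartheta>2^\vartheta$, part (d) follows from (6) and (23). ∎

## 7. The $1/z$ Correction

We prove Theorem 2 by evaluating $c^*=\ln2-\alpha$ from (14).

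Since $X$ has a density, $\mathbb E\sin^2(tX)\ge\min(1,t^2)/C$. Hoeffding's inequality and a net in $t$ show that, with probability $1-O(D^{-20})$, a site is regular and satisfies

$$\sum_e\sin^2(ta_e)\ge D^{0.9}\qquad\text{for }1/\varepsilon\le|t|\le D^2.$$

We assume this for the site considered and for its neighbours. The exceptional event contributes $o(1/D)$ to all expectations below.

For means $|\beta_e|\le C\varepsilon$, the characteristic function of $\lambda_v$ has modulus at most $\exp(-\frac14\sum_e\sin^2ta_e)$. Esseen's smoothing inequality therefore gives the Edgeworth expansion

$$P_\beta(\lambda_v\ge0)=\Phi(y)+\frac{k_3}6\Phi'''(y)+\frac{k_4}{24}\Phi''''(y)+O(\varepsilon^3). \tag{25}$$

Here $y$ is the mean of $\lambda_v$ divided by its standard deviation. With $n_v=|a|$, the normalized cumulants are $k_3=-2n_v^{-3}\sum a_e^3\beta_e$ and $k_4=-2n_v^{-4}\sum a_e^4$, up to $O(\varepsilon^4)$. The expansion also holds with one sign held fixed.

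Put $y_v=a\cdot\beta/n_v\ge0$ and $s_v=g(y_v)/n_v$. The numbers $s_v$ are bounded. Equation (25) gives $-\frac12\ln r_{v\to e}=a_es_v+O(\varepsilon^3)$, and hence

$$b_e=a_e\sum_{u\in e}s_u+O(\varepsilon^3),\qquad b_e-\beta_e=a_es_v+O(\varepsilon^3). \tag{26}$$

For $y>0$ define the convex function

$$\tau(y)=\max_t\big[-t^2/2-\ln\Phi(y-t)\big].$$

The maximizer solves $t=g(y-t)$ and equals $-\tau'(y)$. In particular,

$$\tau(ps)=c_p-\frac{ps^2}2,\qquad\tau'(ps)=-s,\qquad\tau''(ps)=A:=\frac{ps^2}{1-ps^2}.$$

By (26), $a\cdot b/n_v=y_v+g(y_v)+O(\sqrt D\,\varepsilon^3)$. This lies in a fixed compact interval of $(0,\infty)$, and

$$-\tau'(a\cdot b/n_v)=n_vs_v+O(\sqrt D\,\varepsilon^3). \tag{27}$$

Outside a slightly larger interval, which also contains $ps$, we replace $\tau$ by a smooth convex extension with bounded derivatives.

The quantity $\mathsf T(\nu_v)$ equals $-\ln P_\beta(\lambda_v\ge0)$ minus the relative entropies of the marginals of $\nu_v$ with respect to those of $P_\beta$. Use $I(b)=b^2/2+b^4/12+O(b^6)$, equation (26), and stationarity in the definition of $\tau$. This gives

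$$c^*=L(b)+\mathbb E\,\Gamma_v+o(1/D),\qquad L(b)=\mathbb E\Big[\mathbf 1_{v\text{ regular}}\ \tau\Big(\frac{a\cdot b}{n_v}\Big)+\frac{|b|^2}{2p}\Big], \tag{28}$$

where

$$\Gamma_v=\sum_e\Big[\frac{b_e^4}{12p}-\frac{b_e^4-\beta_e^4-4\beta_e^3(b_e-\beta_e)}{12}\Big]-\ln\frac{P_\beta(\lambda_v\ge0)}{\Phi(y_v)}.$$

**The term $L$.** This functional is $1/p$-strongly convex for the norm $\|b\|^2=\mathbb E|b|^2$. Its gradient is

$$\frac1p\Big[b_e+a_e\sum_{v\in e\text{ regular}}\frac{\tau'(a\cdot b/n_v)}{n_v}\Big].$$

By (26) and (27), the squared norm of the gradient at $b$ is $O(D\varepsilon^6)=o(1/D)$.

Let $\zeta_v=n_v^2-1$, which has variance $V=(\kappa-1)/D$. Consider the trial point

$$b^0_e=a_e\Big(ps+k\sum_{u\in e}\zeta_u\Big),\qquad\text{where}\quad\Big(k+\frac s2\Big)+A\Big(k+\frac{ps}2\Big)=0 .$$

Put $\Delta_v=\sum_{e\ni v}a_e^2\sum_{u\in e\setminus v}\zeta_u$. This has mean $(p-1)V$, and it is $O(1/D)$ in every fixed $L^j$ norm. At regular sites, with an error measured in the same norms,

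$$\frac{a\cdot b^0}{n_v}=ps+\Big(k+\frac{ps}2\Big)\zeta_v+\Big(\frac k2-\frac{ps}8\Big)\zeta_v^2+k\Delta_v+O(D^{-3/2}).$$

The choice of $k$ gives $-\tau'(a\cdot b^0/n_v)/n_v=s+k\zeta_v+O(1/D)$. So the gradient at $b^0$ also has squared norm $o(1/D)$. Strong convexity now yields $\|b-b^0\|\to0$ and $L(b)=L(b^0)+o(1/D)$.

We have $\mathbb E|b^0|^2/(2p)=ps^2/2+(psk+k^2/2)V+o(1/D)$. Expanding $\tau$ to second order gives, up to $o(1/D)$,

$$L(b)=c_p+V\Big[\frac12\Big(k+\frac s2\Big)^2+\frac A2\Big(k+\frac{ps}2\Big)^2+\frac{sB}8\Big]=c_p+\frac{\kappa-1}{8D}\,sB\,(1+psB). \tag{29}$$

**The term $\Gamma_v$.** From $\|b-b^0\|\to0$ and (27) we get $s_v\to s$ and $y_v\to B$ in probability. By (25) and (26), $\Gamma_v$ equals $\sum_ea_e^4G_e+O(\varepsilon^3)$, where $G_e$ is a bounded continuous function of $y_v$, $n_v$ and $(s_u)_{u\in e}$. Dominated convergence gives

$$D\,\mathbb E\Gamma_v\to\kappa\Big[\frac{s(ps)^3}{12}-\frac{6B^2s^2+4Bs^3+s^4}{12}-\frac{sB^3}2+\frac{sB(B^2-1)}3+\frac{s(3B-B^3)}{12}\Big].$$

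The last three terms come from the reduction of the variance by $\sum a_e^2\beta_e^2$, from $k_3$, and from $k_4$. Using $ps=B+s$, the limit simplifies to $-\kappa sB\,[1+ps(2B+s)]/12$.

Combining this with (28) and (29), and using $z=(p-1)D$, we obtain

$$z(\alpha-\alpha_0)\to B^2\Big[\kappa\,\frac{1+ps(2B+s)}{12}-(\kappa-1)\,\frac{1+psB}8\Big].$$

This equals the coefficient in (5).

It remains to check the sign. Since $2g(\frac34)>\frac34$, we have $B>\frac34$ for $p\ge3$. The function $y+g(y)$ is increasing, so $ps=B+g(B)>1$. Thus $\alpha_1$ increases with $\kappa$. As $\kappa\ge1$,

$$\alpha_1\ge B^2\Big[\frac{p^2s^2}4-\frac{p(p+1)s^2-1}{12}\Big]>0.\qquad∎$$

## 8. Conclusion

On random regular patterns with $p\ge3$ and large fixed connectivity, the typical number of metastable states has an exact exponent. It depends only on $p$, $z$ and the distribution of the magnitudes of the couplings. For couplings with a density and large $z$, it exceeds the infinite-range value. The greater ruggedness of short-range models, predicted in [1] for the mean, therefore holds for typical samples of this ensemble.

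The coupling distribution first enters at order $1/z$. For $p=4$, replacing Gaussian by uniform couplings changes the exponent by about $0.04/z$. This is consistent with the insensitivity reported in the simulations of [1].

The assumption $p\ge3$ is used in the entropy inequalities of section 5, and again in section 6, where it makes all even sets extensive. Pair interactions have short even sets, and so do many lattice patterns. The present argument does not cover them. We have also not estimated $D_0$, so the theorems make no claim about the small connectivities simulated in [1].
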